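\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{\Roman{ass}}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{SuperMann revisited: a short proof of global, linear and superlinear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SuperMann scheme of Themelis and Patrinos finds fixed points of a nonexpansive operator by mixing three kinds of updates.
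It converges globally, and with Broyden's directions it can converge superlinearly even if the Jacobian at the solution is singular.
The hard step of the analysis is a linear rate under metric subregularity, because neither the residual nor the distance from the solutions is monotone.
We show that the distance does decrease at every iteration once the two acceptance thresholds of the algorithm, suitably capped, and a geometric term are added to it.
Global and linear convergence both follow in a few lines from this one inequality, with no counting of updates and no case distinction on the parameters.
The outcome is a short and self-contained proof of the whole convergence result under its original hypotheses.
\end{abstract}

\section{Introduction}
Many splitting algorithms of convex optimization are Krasnosel'ski\v{\i}-Mann (KM) iterations of a nonexpansive operator $T$.
They converge from any starting point, but often slowly.
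Newton-type methods for the equation $Rx=0$, where $R=\id-T$, are fast but only local.
The \emph{SuperMann scheme} of Themelis and Patrinos \cite{TP} combines the two.
Their main result has three layers.
The scheme converges for any directions bounded by a multiple of the residual.
The rate is linear if $R$ is metrically subregular at the limit.
Under further differentiability and boundedness assumptions, the rate is superlinear for Broyden's directions, and no nonsingular Jacobian is required.

The difficulty lies in the middle layer, since classical quasi-Newton arguments \cite{BDM,IK,LF} lead from a linear rate to a superlinear one.
For KM iterations the linear rate is easy: each step reduces the distance from $\fix T$, and an error bound makes the reduction proportional to that distance \cite{BNP}.
SuperMann, however, also accepts steps on the basis of the residual, and these may increase the distance.
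Treating them as summable perturbations gives convergence \cite{Com}, but a linear estimate only up to an additive error \cite{LFP,MB}.
The proof in \cite{TP}, the only one we know of, therefore splits the iterates into three subsequences and estimates how often each is visited.

Another option is to design the algorithm around a computable merit function, as done in \cite{LTB} for monotone games.
This leads to different methods and does not give the results of \cite{TP}.

\subsection{Proposed methodology}
We change neither the algorithm nor the hypotheses, and exhibit a Lyapunov sequence for the scheme as it stands.
A step that may increase the distance is allowed only when the residual is below a threshold, and the threshold is then reset.
We use the thresholds as budgets that pay for the increase.
Adding a remaining error budget to a distance is a standard device in quasi-Fej\'er analysis \cite{Com}.
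The new ingredient is to \emph{cap} each budget, so that it stays of the order of the distance and still pays for every step.

\subsection{Contributions}
Results of \cite{TP} are numbered as in its arXiv version.
None of them is used in our proofs.
\begin{itemize}
\item[(1)] Lemma~\ref{lem:descent} gives one descent inequality for all three kinds of updates.
\item[(2)] Global and linear convergence are direct consequences, both for the abstract framework and for SuperMann (Theorems~\ref{thm:global}, \ref{thm:linear} and~\ref{thm:SM}, which are \cite[Thms.~IV.1, IV.3 and VI.1]{TP}).
\item[(3)] Short arguments along classical lines then give superlinear convergence (Theorems~\ref{thm:super}, \ref{thm:DM} and~\ref{thm:Broyden}, which are \cite[Thms.~VI.4, VI.7 and VI.8]{TP}).
\item[(4)] At no extra cost the linear rate is explicit, and the iterates converge $Q$-superlinearly rather than just $R$-superlinearly.
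\end{itemize}

\subsection{Paper organization}
Section~\ref{sec:ex} motivates the form of the Lyapunov sequence, and Section~\ref{sec:not} fixes the notation.
Section~\ref{sec:gen} contains the main argument.
Section~\ref{sec:GKM} treats the safeguard step and Section~\ref{sec:SM} the SuperMann scheme.
Two proofs are deferred to the Appendix.

\section{Motivating examples}\label{sec:ex}
Let $T=\diag(0,3/4)$ on $\R^2$, so that $\fix T=\{0\}$ and $R=\diag(1,1/4)$.
Moving from $(t,0)$ to $(0,2t)$ halves the residual and doubles the distance from the solution.
Moving back does the opposite.
In Algorithm~\ref{alg:gen} below, with $c_0=0$, $c_1=q=1/2$ and $\kappa=1$, the first move is an educated update and the second a safeguard update.
For small $t>0$ the two can alternate many times.
Hence no function of the iterate alone decreases strictly at every step.
What ends the cycle is an acceptance threshold, so the thresholds should be part of the Lyapunov sequence.

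Simply adding them to the distance gives no rate.
If only safeguard updates are taken, the thresholds keep their initial values while the iterates converge, and the sum does not even tend to zero.
This is the reason for the caps.

\section{Notation and known results}\label{sec:not}
\subsection{Hilbert spaces and convergence rates}
Throughout, $\HH$ is a real Hilbert space.
A sequence of positive numbers $t_k$ converges to zero \emph{$Q$-linearly} if $\limsup t_{k+1}/t_k<1$, and \emph{$Q$-superlinearly} if $t_{k+1}/t_k\to0$.
The prefix $R$ in place of $Q$ means that the sequence is dominated by one with that property.
For vectors, these terms refer to the distance from the limit.

\subsection{Nonexpansive operators and Fej\'er sequences}
The following assumption is always in force.
\begin{ass}\label{ass:T}
$T=(1-\alpha)\id+\alpha S$ for some $\alpha\in(0,1]$ and some nonexpansive $S\colon\HH\to\HH$, and $\fix T\ne\emptyset$.
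We write $R=\id-T$.
\end{ass}
Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ with $S=\id-R/\alpha$ gives
\begin{equation}\label{eq:coco}
\|Rx-Ry\|^2\le2\alpha\ip{Rx-Ry}{x-y}.
\end{equation}
In particular, $R$ is $2\alpha$-Lipschitz continuous.
It is \emph{metrically subregular} at $x_\star\in\fix T$, with modulus $\gamma>0$, if $\dist(x,\fix T)\le\gamma\|Rx\|$ for all $x$ near $x_\star$.

A sequence $(x_k)$ is \emph{quasi-Fej\'er monotone} with respect to $\fix T$ if, for each $z\in\fix T$, the differences $\|x_{k+1}-z\|^2-\|x_k-z\|^2$ are bounded above by a summable nonnegative sequence.
Weak convergence will come from Opial's argument \cite{Opial}.

\begin{lem}\label{lem:Opial}
If $Rx_k\to0$ and $\|x_k-z\|$ converges for every $z\in\fix T$, then $(x_k)$ converges weakly to a fixed point.
\end{lem}
\begin{proof}
The sequence is bounded.
If a subsequence converges weakly to $y$, then \eqref{eq:coco} with $x=x_k$ gives $Ry=0$ in the limit.
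If $y'$ is also a weak cluster point, then $\|x_k-y\|^2-\|x_k-y'\|^2$ converges, and hence so does $\ip{x_k}{y-y'}$.
Thus $\ip{y}{y-y'}=\ip{y'}{y-y'}$, that is, $y=y'$.
\end{proof}

\section{General abstract framework}\label{sec:gen}
Algorithm~\ref{alg:gen} is \cite[Alg.~1]{TP}, where our $\nu_k$ and $\kappa$ are called $r_{\rm safe}$ and $\sigma$.
The sets $K_0$, $K_1$ and $K_2$ partition $\N$ according to the kind of update performed.
We write
\[
r_k=\|Rx_k\|,\qquad e_k=\dist(x_k,\fix T).
\]
As in \cite{TP}, we only consider runs that do not find a solution in finitely many steps.
Since $R$ is $2$-Lipschitz continuous,
\begin{equation}\label{eq:re}
0<r_k\le2e_k.
\end{equation}
Inequality \eqref{eq:Fejer} remains true if $\kappa$ is reduced, so we may take $\kappa\le1$.
Throughout this section, $(x_k)$ is generated by Algorithm~\ref{alg:gen} and satisfies, for some $D\ge0$,
\begin{equation}\label{eq:D}
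\|x_{k+1}-x_k\|\le Dr_k\qquad\forall k\in K_0\cup K_1.
\end{equation}

\begin{algorithm}[t]
\caption{General framework of \cite{TP}}\label{alg:gen}
Given $x_0\in\HH$, $c_0,c_1,q\in[0,1)$ and $\kappa>0$, set $\eta_0=\nu_0=r_0$.
The thresholds $\eta_k$ and $\nu_k$ keep their values unless updated below.
For $k=0,1,\dots$:
\begin{itemize}
\item[1.] If $r_k\le c_0\eta_k$, make a \emph{blind} update $(K_0)$: choose $x_{k+1}$ freely and set $\eta_{k+1}=r_k$.
\item[2.] Otherwise, make one of the following updates.
\begin{itemize}
\item[(a)] \emph{Educated} $(K_1)$, allowed only if $r_k\le\nu_k$: choose $x_{k+1}$ with $r_{k+1}\le c_1r_k$ and set $\nu_{k+1}=r_{k+1}+q^k$.
\item[(b)] \emph{Safeguard} $(K_2)$: choose $x_{k+1}$ such that, for all $z\in\fix T$,
\begin{equation}\label{eq:Fejer}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\kappa r_k^2.
\end{equation}
\end{itemize}
\end{itemize}
\end{algorithm}

\subsection{Main idea}
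Let
\[
a=\frac{D+1}{1-\max\{c_0,c_1\}},\qquad b=\frac{a+1}{1-q},
\]
and correct the distance in two stages:
\begin{align*}
V_k&=e_k+a\min\{r_k,\,c_0\eta_k\},\\
W_k&=V_k+a\min\{2V_k,\,\nu_k\}+bq^k.
\end{align*}
The first correction pays for blind updates and the second for educated ones.
By \eqref{eq:re} we have $V_k\le(1+2a)e_k$, and so, with $M=(1+2a)^2+b$,
\begin{equation}\label{eq:compare}
e_k\le W_k\le M(e_k+q^k).
\end{equation}

\begin{lem}[Descent inequality]\label{lem:descent}
Let $p_k=r_k$ for $k\in K_0\cup K_1$, and $p_k=e_k-e_{k+1}$ for $k\in K_2$.
Then, for all $k$,
\begin{equation}\label{eq:descent}
W_k-W_{k+1}\ \ge\ p_k+q^k\ \ge\ \frac{\kappa r_k^2}{2e_k}+q^k.
\end{equation}
\end{lem}
\begin{proof}
For $k\notin K_2$ the second inequality follows from \eqref{eq:re} and $\kappa\le1$.
For $k\in K_2$, taking the infimum over $z$ in \eqref{eq:Fejer} gives $\kappa r_k^2\le e_k^2-e_{k+1}^2\le2e_kp_k$.
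We turn to the first inequality.

Let $h_k=\min\{r_k,c_0\eta_k\}$.
If $k\in K_0$, then $h_k=r_k$ and $h_{k+1}\le c_0\eta_{k+1}=c_0r_k$, so $ah_k$ drops by at least $(D+1)r_k$.
If $k\notin K_0$, then $h_{k+1}\le c_0\eta_{k+1}=c_0\eta_k=h_k$.
By \eqref{eq:D}, $e_{k+1}\le e_k+Dr_k$ for $k\notin K_2$.
Therefore
\begin{equation}\label{eq:V}
V_{k+1}-V_k\le
\begin{cases}
-p_k&\text{if }k\notin K_1,\\
Dr_k&\text{if }k\in K_1.
\end{cases}
\end{equation}

Let $g_k=\min\{2V_k,\nu_k\}$.
If $k\notin K_1$, neither argument of this minimum increases.
If $k\in K_1$, then $g_k\ge r_k$, because $2V_k\ge2e_k\ge r_k$ and $\nu_k\ge r_k$, whereas $g_{k+1}\le\nu_{k+1}\le c_1r_k+q^k$.
Therefore
\begin{equation}\label{eq:g}
a(g_{k+1}-g_k)\le
\begin{cases}
0&\text{if }k\notin K_1,\\
aq^k-(D+1)r_k&\text{if }k\in K_1.
\end{cases}
\end{equation}
To conclude, add \eqref{eq:V}, \eqref{eq:g} and $bq^{k+1}-bq^k=-(a+1)q^k$.
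\end{proof}

\subsection{Global weak convergence}
\begin{thm}[Global convergence of the general framework]\label{thm:global}
The iterates of Algorithm~\ref{alg:gen}, subject to \eqref{eq:D}, have the following properties:
\begin{itemize}
\item[(i)] $(x_k)$ is quasi-Fej\'er monotone with respect to $\fix T$;
\item[(ii)] $\sum_kr_k^2<\infty$, and in particular $Rx_k\to0$;
\item[(iii)] $(x_k)$ converges weakly to some $x_\star\in\fix T$;
\item[(iv)] if $c_0>0$, then $K_0$ is infinite.
\end{itemize}
\end{thm}
\begin{proof}
For all $z\in\fix T$ and all $k$,
\begin{equation}\label{eq:mono}
\|x_{k+1}-z\|+DW_{k+1}\le\|x_k-z\|+DW_k.
\end{equation}
Indeed, for $k\in K_2$ neither term increases.
For $k\notin K_2$ the first term grows by at most $Dr_k$, and by \eqref{eq:descent} the second drops by at least as much.
Since $(W_k)$ converges, so does $\|x_k-z\|$.
The latter sequence is thus bounded, and its increments are at most the summable numbers $D(W_k-W_{k+1})$.
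This proves (i).

Summing \eqref{eq:descent} and using $e_k\le W_k\le W_0$ gives $\sum_kr_k^2\le2W_0^2/\kappa$, which is (ii).
Lemma~\ref{lem:Opial} then gives (iii).
If $c_0>0$ and $K_0$ were finite, then eventually $c_0\eta_k$ would be a positive constant smaller than $r_k$, contrary to (ii).
\end{proof}

\subsection{Local linear convergence}
\begin{thm}[Linear convergence of the general framework]\label{thm:linear}
In Theorem~\ref{thm:global}, suppose that $x_k\to x_\star$ strongly, as is automatic in finite dimension, and that $R$ is metrically subregular at $x_\star$ with modulus $\gamma$.
Then $(x_k)$ and $(Rx_k)$ converge $R$-linearly.
More precisely, $\|x_k-x_\star\|$ and $r_k$ are $O((1-\delta/M)^k)$, where $\delta=\min\{1,\kappa/(2\gamma^2)\}$.
\end{thm}
\begin{proof}
For large $k$ we have $e_k\le\gamma r_k$, so \eqref{eq:descent} and \eqref{eq:compare} give
\[
W_k-W_{k+1}\ge\delta(e_k+q^k)\ge\tfrac{\delta}{M}W_k.
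\]
Thus $W_k=O((1-\delta/M)^k)$, and $r_k\le2e_k\le2W_k$.
By \eqref{eq:mono}, $\|x_\star-z\|\le\|x_k-z\|+DW_k$ for all $z\in\fix T$.
The triangle inequality and an infimum over $z$ yield
\[
\|x_k-x_\star\|\le2e_k+DW_k\le(2+D)W_k.\qedhere
\]
\end{proof}

\section{Generalized Mann iterations}\label{sec:GKM}
The safeguard step of SuperMann is a relaxed projection onto a half-space containing $\fix T$, in the spirit of \cite{SS}.
The two facts we need about it are due to \cite[Prop.~V.2 and Thm.~V.4]{TP}.
Both follow directly from \eqref{eq:coco}.

\begin{prop}\label{prop:GKM}
Let $x,w\in\HH$ with $Rw\ne0$, let $\sigma\in(0,1)$ and $\lambda\in(0,1/\alpha)$, and define
\begin{equation}\label{eq:GKM}
\begin{aligned}
\rho&=\|Rw\|^2-2\alpha\ip{Rw}{w-x},\\
x^+&=x-\lambda\rho\,Rw/\|Rw\|^2.
\end{aligned}
\end{equation}
\begin{itemize}
\item[(i)] If $4\alpha\|w-x\|\le(1-\sigma)\|Rx\|$, then
\begin{equation}\label{eq:LS}
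\rho\ge\sigma\|Rw\|\|Rx\|.
\end{equation}
\item[(ii)] If \eqref{eq:LS} holds, then for all $z\in\fix T$
\[
\|x^+-z\|^2\le\|x-z\|^2-\lambda(\tfrac1\alpha-\lambda)\sigma^2\|Rx\|^2.
\]
\end{itemize}
\end{prop}
\begin{proof}
The Cauchy-Schwarz inequality and $\|Rw\|\ge\|Rx\|-2\alpha\|w-x\|$ give $\rho\ge\|Rw\|(\|Rx\|-4\alpha\|w-x\|)$, hence (i).
Inequality \eqref{eq:coco} for the pair $(w,z)$ reads $2\alpha\ip{Rw}{x-z}\ge\rho$.
Under \eqref{eq:LS} we have $\rho\ge0$, so expanding the square gives
\[
\|x^+-z\|^2\le\|x-z\|^2-\lambda(\tfrac1\alpha-\lambda)\frac{\rho^2}{\|Rw\|^2},
\]
and (ii) follows.
\end{proof}

\section{The SuperMann scheme}\label{sec:SM}
Algorithm~\ref{alg:SM} is \cite[Alg.~2]{TP}.
We again disregard runs that find a solution in finitely many steps, so no iterate or trial point is a zero of $R$.
Whatever the directions $d_k$, the backtracking terminates by Proposition~\ref{prop:GKM}(i).
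By Proposition~\ref{prop:GKM}(ii), the scheme is an instance of Algorithm~\ref{alg:gen} with $\kappa=\min\{1,\lambda(1/\alpha-\lambda)\sigma^2\}$.

\begin{algorithm}[t]
\caption{SuperMann scheme of \cite{TP}}\label{alg:SM}
Given $x_0\in\HH$, $c_0,c_1,q\in[0,1)$, $\beta,\sigma\in(0,1)$ and $\lambda\in(0,1/\alpha)$, set $\eta_0=\nu_0=r_0$.
The thresholds keep their values unless updated below.
For $k=0,1,\dots$:
\begin{itemize}
\item[1.] Choose $d_k\in\HH$ and set $\tau_k=1$.
\item[2.] $(K_0)$ If $r_k\le c_0\eta_k$, set $x_{k+1}=w_k=x_k+d_k$ and $\eta_{k+1}=r_k$, and skip step 3.
\item[3.] Let $w_k=x_k+\tau_kd_k$.
\begin{itemize}
\item[(a)] $(K_1)$ If $r_k\le\nu_k$ and $\|Rw_k\|\le c_1r_k$, set $x_{k+1}=w_k$ and $\nu_{k+1}=r_{k+1}+q^k$.
\item[(b)] $(K_2)$ Otherwise, if $(x,w)=(x_k,w_k)$ satisfies \eqref{eq:LS}, set $x_{k+1}=x^+$ as in \eqref{eq:GKM}.
\item[(c)] Otherwise, replace $\tau_k$ by $\beta\tau_k$ and repeat step 3.
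\end{itemize}
\end{itemize}
\end{algorithm}

\subsection{Global and linear convergence}
The next assumption is imposed only where stated.
\begin{ass}\label{ass:d}
There is $D\ge0$ with $\|d_k\|\le Dr_k$ for all $k$.
\end{ass}

\begin{thm}[Global and linear convergence of SuperMann]\label{thm:SM}
Under Assumption~\ref{ass:d}, the iterates of Algorithm~\ref{alg:SM} satisfy all the claims of Theorem~\ref{thm:global}.
The stepsize is $\tau_k=1$ if $d_k=0$, and $\tau_k\ge\min\{1,\beta\frac{1-\sigma}{4\alpha D}\}$ otherwise.
If $(x_k)$ converges strongly to a point at which $R$ is metrically subregular, then $(x_k)$ and $(Rx_k)$ converge $R$-linearly.
\end{thm}
\begin{proof}
Since $\tau_k\le1$, condition \eqref{eq:D} holds, and Theorems~\ref{thm:global} and~\ref{thm:linear} apply.
If $\tau_k<1$, then $\tau_k/\beta$ was rejected, so $4\alpha(\tau_k/\beta)\|d_k\|>(1-\sigma)r_k$ by Proposition~\ref{prop:GKM}(i).
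This gives both claims on $\tau_k$.
\end{proof}

\subsection{Superlinear convergence}
Following \cite{TP}, the directions are called \emph{superlinear} if $\|R(x_k+d_k)\|=o(r_k)$.
If $c_0=c_1=0$, only safeguard updates occur, so this case must be excluded from the next result.

\begin{thm}\label{thm:super}
Let Algorithm~\ref{alg:SM} be run with superlinear directions and with $c_0>0$ or $c_1>0$. Then:
\begin{itemize}
\item[(i)] for all large $k$ we have $k\notin K_2$, $\tau_k=1$ and $x_{k+1}=x_k+d_k$;
\item[(ii)] $Rx_k\to0$ $Q$-superlinearly;
\item[(iii)] under Assumption~\ref{ass:d}, $(x_k)$ converges to a fixed point $Q$-superlinearly, and hence $R$-superlinearly;
\item[(iv)] if $c_0>0$, all but finitely many updates are blind.
\end{itemize}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Recall that $R$ is \emph{strictly differentiable} at $x_\star$, with Jacobian the bounded linear operator $G$, if $\|Rw-Rx-G(w-x)\|=o(\|w-x\|)$ as $x,w\to x_\star$.
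The condition of Dennis and Mor\'e \cite{DM} then yields superlinear directions.

\begin{thm}[Dennis-Mor\'e criterion]\label{thm:DM}
Let Assumption~\ref{ass:d} hold, and let the iterates of Algorithm~\ref{alg:SM} converge strongly to a point at which $R$ is strictly differentiable with Jacobian $G$. If
\begin{equation}\label{eq:DM}
\|Rx_k+Gd_k\|=o(\|d_k\|),
\end{equation}
then the directions are superlinear.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:SM}, $\|d_k\|\le Dr_k\to0$.
Hence $\|R(x_k+d_k)\|\le\|Rx_k+Gd_k\|+o(\|d_k\|)=o(r_k)$.
\end{proof}

\subsection{Broyden's directions}
Let $\HH=\R^n$, with any inner product.
We write $|\cdot|$ for the Euclidean norm, which is equivalent to $\|\cdot\|$.
Fix an invertible matrix $B_0$ and $\bar\vartheta\in(0,1)$.
Broyden's method with Powell's modification \cite{Powell}, as used in \cite{TP}, is
\begin{equation}\label{eq:Broyden}
\begin{aligned}
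d_k&=-B_k^{-1}Rx_k,\\
B_{k+1}&=B_k+\vartheta_k(y_k-B_ks_k)s_k^\top/|s_k|^2,
\end{aligned}
\end{equation}
where $s_k=w_k-x_k=\tau_kd_k$ and $y_k=Rw_k-Rx_k$.
With $\xi_k=s_k^\top B_k^{-1}y_k/|s_k|^2$ and $\sgn0=1$, the weight is
\[
\vartheta_k=
\begin{cases}
1&\text{if }|\xi_k|\ge\bar\vartheta,\\
(1-\bar\vartheta\sgn\xi_k)/(1-\xi_k)&\text{otherwise}.
\end{cases}
\]
The recursion is well defined, because $\det B_{k+1}/\det B_k=1-\vartheta_k(1-\xi_k)$ has absolute value at least $\bar\vartheta$.
In the second case $|1-\vartheta_k|=(\bar\vartheta-|\xi_k|)/(1-\xi_k)$, so in both cases
\begin{equation}\label{eq:theta}
|1-\vartheta_k|\le\bar\vartheta.
\end{equation}

The mapping $R$ is \emph{semidifferentiable} at $x$ if $R(x+h)=Rx+R'(x;h)+o(|h|)$ for a continuous, positively homogeneous $R'(x;\cdot)$.
It is \emph{calmly semidifferentiable} at $x_\star$ if it is semidifferentiable near $x_\star$ and, for each $h$,
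\[
|R'(x;h)-R'(x_\star;h)|=O(|x-x_\star|)\quad\text{as }x\to x_\star.
\]

\begin{thm}[Superlinear convergence with Broyden's directions]\label{thm:Broyden}
Let Algorithm~\ref{alg:SM} be run in $\R^n$ with the directions \eqref{eq:Broyden}.
Suppose that $(B_k^{-1})$ is bounded, so that Assumption~\ref{ass:d} holds and $(x_k)$ has a limit $x_\star$.
If $R$ is calmly semidifferentiable and metrically subregular at $x_\star$, then it is strictly differentiable there and \eqref{eq:DM} holds.
The directions are thus superlinear, and if $c_0>0$ or $c_1>0$ all the claims of Theorem~\ref{thm:super} hold.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Comparisons with earlier proofs}
\subsubsection{Global and linear convergence}
The proof in \cite{TP} starts from geometric bounds along $K_0$ and along $K_1$.
To turn these into a rate for the whole sequence it distinguishes the cases $c_0=0$, $c_0>0=c_1$ and $c_0,c_1>0$.
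It uses a lemma on interleaved sequences, a lemma comparing the numbers of blind and educated updates, and a bound on the gaps between blind updates.
Lemma~\ref{lem:descent} replaces all of this.
It also avoids a delicate point.
The comparison lemma, in the arXiv version, bounds $\eta_k$ from below by $c_0^\ell r_0$ after $\ell$ blind updates, whereas the algorithm only guarantees the opposite inequality.

\subsubsection{Acceptance of unit steps}
As in \cite{TP}, the proof of Theorem~\ref{thm:super} rests on the fact that one accepted superlinear step triggers the next.
We treat blind and educated updates at once, and verify the condition $r_k\le\nu_k$ explicitly.
The proof of Theorem~\ref{thm:DM} is the usual one.

\subsubsection{Broyden's directions}
The argument in \cite{TP} adapts bounded-deterioration estimates from \cite{IK} and related work.
We telescope squared Frobenius norms instead, which needs no preliminary bound on $(B_k)$.
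The use of this norm goes back to \cite{BDM}, and the sufficiency of square-summable secant errors is known from \cite{LF}.
The linearization estimate \eqref{eq:lin} is essentially \cite[Lem.~2.2]{IK}, and we include its proof.

\section{Conclusions}
Although SuperMann is monotone neither in the residual nor in the distance from the solutions, it is a descent method for the sequence $W_k$.
Summing the descent inequality gives global convergence.
Combining it with metric subregularity gives the linear rate, which is what the classical analysis of Broyden's update needs in place of a nonsingular Jacobian.

\appendix[Proofs of Section~\ref{sec:SM}]

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $(c,t_k)=(c_0,c_0\eta_k)$ if $c_0>0$, and $(c,t_k)=(c_1,\nu_k)$ otherwise.
In the latter case $K_0=\emptyset$.
Choose $\bar k$ such that $\|R(x_k+d_k)\|\le cr_k$ for all $k\ge\bar k$.
If $k\ge\bar k$ and $r_k\le t_k$, then $x_k+d_k$ is accepted, as a blind update in the first case and as an educated one in the second, and $r_{k+1}\le t_{k+1}$.
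By induction, one such index proves (i) and (iv), and (ii) follows from (i).

Suppose there is no such index.
From $\bar k$ on there are then no blind updates, $t_k$ is constant, and $r_k>t_{\bar k}>0$.
The positive threshold $\nu_k$ changes only for $k\in K_1$, where
\[
\nu_{k+1}\le c_1r_k+q^k\le\nu_k-(1-c_1)r_k+q^k.
\]
Hence $\sum_{k\in K_1}r_k<\infty$, and $K_1$ is finite.
So \eqref{eq:Fejer} holds for all large $k$, which forces $r_k\to0$, a contradiction.

For (iii), take $k$ so large that $x_{j+1}=x_j+d_j$ and $r_{j+1}\le r_j/2$ for all $j\ge k$.
Then $\sum_{j\ge k}\|x_{j+1}-x_j\|\le2Dr_k$.
The iterates thus converge strongly to a zero $x_\star$ of $R$, and $\|x_{k+1}-x_\star\|\le2Dr_{k+1}=o(r_k)$.
It remains to note that $r_k\le2\|x_k-x_\star\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Broyden}]
\emph{Linearization.}
Let $f_1,\dots,f_n$ be the standard basis, and define the matrix $G$ by $Gf_i=R'(x_\star;f_i)$.
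There are $L\ge0$ and an open cube centered at $x_\star$ in which $|R'(\zeta;f_i)-Gf_i|\le L|\zeta-x_\star|$ for all $\zeta$ and $i$.
Join two points $x,w$ of this cube by changing one coordinate at a time.
Every point $\zeta$ of the path is in the cube and satisfies $|\zeta-x_\star|\le|x-x_\star|+|w-x_\star|$.
On the $i$th segment, $R-G$ is a Lipschitz function of the $i$th coordinate, with derivative $R'(\zeta;f_i)-Gf_i$ almost everywhere.
The path has length at most $\sqrt n\,|w-x|$, so integration gives, for $w\ne x$,
\begin{equation}\label{eq:lin}
\frac{|Rw-Rx-G(w-x)|}{|w-x|}\le\sqrt nL\bigl(|x-x_\star|+|w-x_\star|\bigr).
\end{equation}
In particular, $R$ is strictly differentiable at $x_\star$ with Jacobian $G$.

By Theorem~\ref{thm:SM} and $\|w_k-x_k\|\le Dr_k$, both $x_k$ and $w_k$ tend to $x_\star$ $R$-linearly.
By \eqref{eq:lin}, the secant errors $v_k=(y_k-Gs_k)/|s_k|$ therefore satisfy $\sum_k|v_k|^2<\infty$.

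\emph{Telescoping.}
Let $E_k=B_k-G$ and $u_k=s_k/|s_k|=d_k/|d_k|$.
By \eqref{eq:Broyden}, the matrices $E_{k+1}$ and $E_k$ agree on the Euclidean orthogonal complement of $u_k$, and
\[
E_{k+1}u_k=(1-\vartheta_k)E_ku_k+\vartheta_kv_k.
\]
Compute the Frobenius norms in an orthonormal basis containing $u_k$.
Using \eqref{eq:theta} and then the convexity of the square,
\begin{align*}
\|E_{k+1}\|_F^2-\|E_k\|_F^2
&\le\bigl(\bar\vartheta|E_ku_k|+2|v_k|\bigr)^2-|E_ku_k|^2\\
&\le\frac{4|v_k|^2}{1-\bar\vartheta}-(1-\bar\vartheta)|E_ku_k|^2.
\end{align*}
Summing over $k$ shows that $\sum_k|E_ku_k|^2<\infty$.
Since $E_ku_k=-(Rx_k+Gd_k)/|d_k|$, condition \eqref{eq:DM} holds.
Theorems~\ref{thm:DM} and~\ref{thm:super} give the remaining claims.
\end{proof}

\end{document}
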